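# Locating the Means of a Gaussian Mixture Can Cost the Square of Counting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

For a $K$-component Gaussian mixture with separation $\Delta$, the worst-case sample sizes for finding the model order and for locating the means scale as $\Delta^{-(4K-4)}$ and $\Delta^{-(4K-2)}$. We ask how the two tasks compare on the same mixture. We prove that if any test can certify the order from $n$ samples, then a MUSIC algorithm locates every mean from $O(n^2/\Delta^2)$ samples, whatever the weights and the geometry. This square law is exactly sharp, already in dimension five. More generally, for all integers $4\le a\le b\le 2a+1$, some configuration costs $\Delta^{-2a}$ samples to count and $\Delta^{-2b}$ to locate. We also prove that the counting exponent $\alpha$ and the locating exponent $\beta$ of any configuration satisfy $\beta\le\alpha+8K/\alpha+4$. Planar configurations attain this bound up to an additive constant. Consequently, the largest ratio between the two sample sizes, which is $\Delta^{-2}$ on the line, is $\Delta^{-\Theta(\sqrt K)}$ in every higher dimension.

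## 1 Introduction

### 1.1 Background

A Gaussian mixture model with a known common covariance describes finitely many sub-populations that differ only in location. After whitening, an observation has the law

$$\mathbb P_\nu=\sum_{i=1}^K w_i\,\mathcal N(\mu_i,I_D),\qquad \nu=\sum_{i=1}^K w_i\delta_{\mu_i},$$

with positive weights and distinct means. Write $\Delta=\min_{i\ne j}\|\mu_i-\mu_j\|$ and $w_{\min}=\min_i w_i$. We consider two tasks:

- *Counting*: determine the model order $K$.
- *Locating*: estimate each mean with error less than $\Delta/2$.

The paper *Learning High-dimensional Gaussian Mixture Models via a Fourier Approach*, cited below as FA, treats both as line spectral estimation problems. From the resolution limits of Liu & Zhang (2021), it obtains the sample sizes $w_{\min}^{-2}\Delta^{-(4K-4)}$ and $w_{\min}^{-2}\Delta^{-(4K-2)}$.

The worst case is now well understood. The first exponent is minimax optimal, see Liu & Zhang (2024; 2026) and Gassiat & Naulet (2026). The latter also quantify the dependence on $K$ and $D$. The second exponent governs the minimax estimation of $\nu$, see Heinrich & Kahn (2018), Wu & Yang (2020) and Doss et al. (2023).

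Together, these results suggest that locating costs a factor $\Delta^{-2}$ more than counting. However, both worst cases occur for collinear means, and other configurations can be far easier. The role of geometry has been studied for kernel and Vandermonde matrices by Diab & Batenkov (2024), and for parameter estimation by Nguyen et al. (2026). We know of no work that compares the two tasks on an individual mixture. We therefore ask:

*If a mixture can be counted from $n$ samples, how many samples can it take to locate its means?*

### 1.2 Problem Setting and Main Contributions

Fix $R>0$, and let $\mathcal M_k$ be the set of probability measures with at most $k$ atoms in the closed ball $B_R\subset\mathbb R^D$. Let $\nu\in\mathcal M_K$ have exactly $K\ge2$ atoms. A measure *misses a mean* of $\nu$ if, for some $i$, it has no atom at distance less than $\Delta/2$ from $\mu_i$. The following definition is a statistical counterpart of the admissible measures used in FA.

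**Definition 1.** For $\mathcal A\subset\mathcal M_K$, let $n(\nu,\mathcal A)$ be the least sample size at which some test accepts under $\mathbb P_\nu$ and rejects under every $\mathbb P_{\nu'}$ with $\nu'\in\mathcal A$, each with probability at least $2/3$. Set

$$n_{\rm ord}(\nu)=n(\nu,\mathcal M_{K-1}),\qquad n_{\rm loc}(\nu)=n\big(\nu,\{\nu'\in\mathcal M_K:\nu'\text{ misses a mean of }\nu\}\big).$$

The test may be tailored to $\nu$. Thus $n_{\rm ord}(\nu)$ is a lower bound for every order estimator that succeeds at $\nu$ and controls overestimation on $\mathcal M_{K-1}$.

**Contributions:** We prove the square law

$$n_{\rm ord}\le n_{\rm loc}\le C\,n_{\rm ord}^2/\Delta^2,$$

and attain the upper bound with an algorithm that does not know the geometry. We show that both ends, and all even exponents between them, occur once the counting exponent is even and at least eight. For example, there is a configuration of 256 means that costs $\Delta^{-8}$ samples to count and $\Delta^{-18}$ to locate. The worst-case theory gives it the exponents 1020 and 1022.

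We then prove a second law, which involves $K$ and is sharp up to an additive constant in the exponent. The two laws determine the order of the largest gap between the exponents in every dimension.

### 1.3 Paper Organization and Notations

Section 2 presents the algorithm and the square law. Section 3 adapts them to high dimensions. Section 4 treats sharpness and the dependence on $K$. All proofs are in the appendices.

We write $\iota=\sqrt{-1}$, use $\|\cdot\|$ for Euclidean and operator norms, and put $\sigma_{\min}(A)=\min_{\|u\|=1}\|Au\|$. The relation $\rho\equiv_t\nu$ means that the two measures have the same moments of total degree at most $t$. We write $f\asymp g$ when $f/g$ lies between positive constants.

## 2 From the Model Order to the Means via Fourier Measurements

### 2.1 Algorithm

Let $L\ge K$ be a prior bound on the order and let $h>0$ be a frequency step. Define

$$y_n(t)=\frac{e^{\|t\|^2/2}}{n}\sum_{j=1}^n e^{\iota\langle t,x_j\rangle},\qquad \psi_m(\mu)=\big(e^{\iota h\langle k,\mu\rangle}\big)_{k\in\{0,\dots,m\}^D}.$$

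We use the MUSIC method of Schmidt (1986), in the multidimensional form of Liao (2015) and FA. The order is selected by a singular value threshold, as in Liu & Zhang (2024) and Gassiat & Naulet (2026). Peaks are selected with an exclusion radius.

---

**Algorithm 1:** Counting and Locating

**input:** samples $x_1,\dots,x_n$, bounds $L$ and $R$, accuracy $\eta$, failure probability $\delta$.

1. Form $\hat T=\big(y_n(h(k-k'))\big)_{k,k'\in\{0,\dots,L\}^D}$.
2. Let $\hat K$ be the number of singular values of $\hat T$ exceeding $\tau_n$. Let $\hat P$ project onto the corresponding singular vectors.
3. Set $\mathcal J(\mu)=\|\psi_L(\mu)\|/\|(I-\hat P)\psi_L(\mu)\|$.
4. For $i=1,\dots,\hat K$, let $\hat\mu_i$ maximize $\mathcal J$ among the points of $B_R$ at distance at least $2\eta$ from $\hat\mu_1,\dots,\hat\mu_{i-1}$.

**output:** $\hat K$ and $\hat\mu_1,\dots,\hat\mu_{\hat K}$.

---

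### 2.2 Parameter Setup of Algorithm 1

We take

$$h=\frac1R,\qquad \tau_n=2(L+1)^De^{DL^2h^2/2}\sqrt{\frac{\log\big(4(2L+1)^D/\delta\big)}{n}}.$$

By Hoeffding's inequality, the empirical characteristic function deviates from its mean by more than $\epsilon$ at a given frequency with probability at most $4e^{-n\epsilon^2/4}$. A union bound over the $(2L+1)^D$ frequencies gives

$$\|\hat T-\mathbb E\hat T\|\le\tau_n\quad\text{with probability at least }1-\delta. \tag{1}$$

### 2.3 Sampling Complexity

**Theorem 1.** *There is a constant $C=C(K,D,R)$ such that every $\nu\in\mathcal M_K$ with exactly $K\ge2$ atoms satisfies*

$$n_{\rm ord}(\nu)\le n_{\rm loc}(\nu)\le C\,\frac{n_{\rm ord}(\nu)^2}{\Delta^2}.$$

**Theorem 2.** *There is a constant $C=C(L,D,R)$ with the following property. Let $2\le K\le L$, $0<\eta\le\Delta/3$ and $0<\delta<1$. If*

$$n\ge C\log(2/\delta)\,\frac{n_{\rm ord}(\nu)^2}{\eta^2},$$

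*then with probability at least $1-\delta$, Algorithm 1 returns $\hat K=K$ and, after relabeling, $\|\hat\mu_i-\mu_i\|<\eta$ for all $i$.*

**Remark 1.** Neither constant depends on the weights. The underlying mechanism is that an approximate linear relation among the vectors $\psi_{L-1}(\mu_i)$ allows one component to be removed by reweighting the others. A mixture that is easy to count therefore has a well-conditioned Vandermonde matrix.

## 3 PCA-Based Dimension Reduction

The constant in Theorem 2 grows exponentially with $D$. Following Vempala & Wang (2002) and FA, we project the data when $D>L$. Projection can erase small transverse displacements that help with counting, so we must also control its effect on $n_{\rm ord}$.

---

**Algorithm 2:** PCA-Based Counting and Locating

**input:** as in Algorithm 1, with $n$ even.

1. Compute the top $L$ right singular vectors of the data matrix formed from the first $n/2$ samples.
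2. Project the remaining samples onto their span.
3. Run Algorithm 1 in this subspace with parameters $\eta/2$ and $\delta/2$.

**output:** the estimated order and means, viewed in $\mathbb R^D$.

---

**Theorem 3.** *Let $D>L$ and let $K,\eta,\delta$ be as in Theorem 2. The conclusion of that theorem holds for Algorithm 2 when*

$$n\ge C\log(2/\delta)\left(\frac1{\eta^2}+\frac{D\Delta^4}{\eta^4}\right)n_{\rm ord}(\nu)^2,$$

*where $C$ depends only on $L$ and $R$.*

For $\eta=\Delta/3$, this is $O\big((D+\Delta^{-2})\,n_{\rm ord}^2\big)$ samples.

## 4 The Gap Between the Two Phase Transitions

A *shape* is a probability measure $\nu$ on $\mathbb R^D$ with $2\le K<\infty$ atoms. Let $\nu_s$ be its image under $x\mapsto sx$, so that the separation of $\nu_s$ is proportional to $s$.

**Proposition 1.** *For every shape there are rational numbers $\alpha\ge4$ and $\beta$ such that, as $s\to0$,*

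$$n_{\rm ord}(\nu_s)\asymp s^{-\alpha},\qquad n_{\rm loc}(\nu_s)\asymp s^{-\beta}.$$

*If $D=1$, then $(\alpha,\beta)=(4K-4,\,4K-2)$ for every shape.*

These exponents are the slopes of the two phase transitions when $\log n$ is plotted against $\log(1/\Delta)$. Theorem 1 gives

$$\alpha\le\beta\le2\alpha+2. \tag{2}$$

### 4.1 Sharpness of the Square Law

**Theorem 4.** *For all integers $4\le a\le b\le2a+1$, there is a shape in $\mathbb R^b$ with $(\alpha,\beta)=(2a,2b)$. If $a\ge18$, there is such a shape in $\mathbb R^5$. In $\mathbb R^4$, there are shapes with $\beta=2\alpha-8$ and $\alpha$ arbitrarily large.*

For $b=2a+1$ we obtain $n_{\rm loc}\asymp n_{\rm ord}^2/\Delta^2$. On these shapes, Algorithm 1 with $\eta\asymp\Delta$ is optimal up to a constant factor. For $b=a$, locating costs only a constant factor more than counting.

### 4.2 Dependence on the Model Order

The second law rests on a uniqueness theorem for minimal cubature formulas. It holds in every dimension.

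**Theorem 5.** *Let $q\ge1$ and let $\nu$ be a probability measure on $\mathbb R^D$ with $K$ atoms. Suppose that no probability measure $\rho$ with fewer atoms satisfies $\rho\equiv_{2q-1}\nu$. If a probability measure $\nu'\ne\nu$ has at most $K$ atoms and $\nu'\equiv_t\nu$, then*

$$t\le2q-3+\frac Kq.$$

On the line, the choice $q=K$ recovers the classical sharp bound $t\le2K-2$.

**Theorem 6.** *Every shape with $K$ atoms satisfies*

$$\beta\le\alpha+\frac{8K}{\alpha}+4. \tag{3}$$

*If $D=2$, then also $\beta\le\frac74\alpha+5$.*

**Theorem 7.** *Let $p\ge2$ be an integer and $2p\le K\le p^2$. There is a shape in $\mathbb R^2$ with $K$ atoms such that*

$$4p-4\le\alpha\le4p,\qquad \beta\ge4p+2\lfloor K/p\rfloor-4.$$

*For this shape, the two sides of (3) differ by at most $14$.*

**Corollary 1.** *Let $G_D(K)$ be the supremum of $\beta-\alpha$ over shapes with $K$ atoms in $\mathbb R^D$. Then $G_1(K)=2$, while for every $D\ge2$,*

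$$2\sqrt K-8\le G_D(K)\le2\sqrt{2K}+4.$$

*The upper limit of $\beta/\alpha$, over shapes in $\mathbb R^D$ with $\alpha\to\infty$, equals $1$ for $D=1$, lies in $[3/2,7/4]$ for $D=2$, and equals $2$ for $D\ge4$.*

## 5 Conclusions and Discussions

The factor $\Delta^{-2}$ between counting and locating describes every shape on the line. In higher dimensions, the locating exponent can equal the counting exponent or be more than twice as large. Inequalities (2) and (3) limit the gap, and explicit families of mixtures show that they are sharp in the senses stated above.

Several points remain open. We have not determined the leading constant of $G_D(K)$ or the limiting ratio in dimensions two and three. Our extremal shapes are specially constructed, and we make no claim about random ones. Finally, the guarantees concern sample size. We have not optimized their dependence on $L$ and $R$, and we assume that the maximization in Algorithm 1 is performed exactly.

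## A Notations and Moment Comparison

In Appendices A and B, the positive constants $c,C$ depend only on $L,D,R$, unless stated otherwise. We write $d_H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. For a finitely supported complex measure $\rho$, put

$$\|\rho\|_{\rm m}=\max_{|\gamma|\le2KD}\Big|\int x^\gamma\,d\rho\Big|.$$

Let $d_{\rm ord}(\nu)$ and $d_{\rm loc}(\nu)$ be the infima of $\|\nu-\nu'\|_{\rm m}$ over the two families in Definition 1.

The following comparisons are of the kind developed by Wu & Yang (2020) and Doss et al. (2023).

**Lemma 1.** *Let $\rho$ be a complex measure on $B_R$ with at most $2K$ atoms.*

*(a) For smooth $F$, we have $|\int F\,d\rho|\le C\|\rho\|_{\rm m}\max_{|\gamma|\le2KD}\sup_{[-R,R]^D}|\partial^\gamma F|$.*

*(b) If $\rho$ has at most $K$ atoms, then $\|\rho\|_{\rm m}\le C\|\int\psi_{L-1}\,d\rho\|$.*

*(c) For $\nu,\nu'\in\mathcal M_K$, we have $d_H(\mathbb P_\nu,\mathbb P_{\nu'})\le C\|\nu-\nu'\|_{\rm m}$. If $\nu$ has exactly $K$ atoms, then $d_{\rm ord}$ and $d_{\rm loc}$ are positive, $n_{\rm ord}\asymp d_{\rm ord}^{-2}$ and $n_{\rm loc}\asymp d_{\rm loc}^{-2}$.*

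*Proof.* (a) Each coordinate takes at most $2K$ values on the support. Replace $F$ by its tensor-product Newton interpolant on the resulting grid. This polynomial has degree less than $2K$ in each variable. The Hermite–Genocchi formula bounds its coefficients by a constant times the displayed derivatives, uniformly in the nodes.

(b) Write $z_l=e^{\iota hx_l}$, so that $x_l^j=(\log z_l/(\iota h))^j$. Since $|hx_l|\le1$, the possible values of $z_l$ have a compact convex hull in the open right half-plane. Interpolate this holomorphic function at the at most $K$ values of $z_l$ on the support. As in (a), the coefficients are bounded. Multiplying over $l$ expresses $x^\gamma$ on the support as a bounded linear combination of the entries of $\psi_{K-1}$.

(c) Let $\varphi$ be the standard Gaussian density. Part (a), applied to $F(\mu)=e^{\langle x,\mu\rangle-\|\mu\|^2/2}$, bounds the difference of the two densities by $C\|\nu-\nu'\|_{\rm m}e^{C\|x\|}\varphi(x)$. Each density is at least $ce^{-R\|x\|}\varphi(x)$. Hence $d_H^2\le\chi^2\le C\|\nu-\nu'\|_{\rm m}^2$.

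Both families in Definition 1 are compact and exclude $\nu$. By (a), $\|\nu-\nu'\|_{\rm m}=0$ forces $\nu=\nu'$, so both infima are positive.

A successful test forces the total variation distance between the two $n$-sample laws to be at least $1/3$. Therefore

$$n(\nu,\mathcal A)\,d_H^2(\mathbb P_\nu,\mathbb P_{\nu'})\ge1/9\qquad(\nu'\in\mathcal A), \tag{4}$$

which gives the lower bounds on the sample sizes. Conversely, empirical averages of Hermite polynomials estimate the moments of the mixing distribution without bias and with variance at most $C/n$. Accept when all these estimates differ from the moments of $\nu$ by less than half the relevant infimum. Chebyshev's inequality gives the upper bounds. ∎

## B Details on Sampling Complexity

Let $\Psi_m$ have the columns $\psi_m(\mu_i)$, and define

$$W=\operatorname{diag}(w_i),\qquad T=\mathbb E\hat T=\Psi_LW\Psi_L^*,\qquad \kappa=\sigma_{\min}(\Psi_{L-1}W).$$

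Since $w_i\le1$, the matrices $\Psi_m$, $\Psi_mW^{1/2}$ and $\Psi_mW$ all have $\sigma_{\min}\ge\kappa$ for $m\in\{L-1,L\}$. Put $z_l(x)=e^{\iota hx_l}$ and $\Lambda_l=\operatorname{diag}(z_l(\mu_i))$. For $x,y\in B_R$,

$$\sum_{l=1}^D|z_l(x)-z_l(y)|^2\ge(2h/\pi)^2\|x-y\|^2. \tag{5}$$

The next lemma is a quantitative form of Carathéodory's reduction.

**Lemma 2.** *We have $d_{\rm ord}\le C\kappa$. In particular, $\kappa>0$ and $n_{\rm ord}\ge c\kappa^{-2}$.*

*Proof.* Choose $u$ with $\|\Psi_{L-1}Wu\|=\kappa\|u\|$, scaled so that an entry of largest modulus equals $1$. By Lemma 1(b), the measure $\rho=\sum_iw_iu_i\delta_{\mu_i}$ satisfies $\|\rho\|_{\rm m}\le C\kappa$. The measure $\nu-\operatorname{Re}\rho$ is nonnegative and has at most $K-1$ atoms. Its mass is within $C\kappa$ of $1$. If $C\kappa\le1/2$, normalizing it proves the claim. Otherwise, use the trivial bound $d_{\rm ord}\le C$. ∎

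### B.1 Proof of Theorem 1

The open balls of radius $\Delta/2$ around the means are disjoint. Every measure in $\mathcal M_{K-1}$ therefore misses a mean, and $n_{\rm ord}\le n_{\rm loc}$.

For the upper bound, take $L=K$. Suppose that $\nu'\in\mathcal M_K$ misses $\mu_i$, and use primes for its matrices. Lemma 1(a) gives $\tau:=\|T-T'\|\le C\|\nu-\nu'\|_{\rm m}$. We claim that

$$\tau\ge c\,\Delta\kappa^2. \tag{6}$$

Since $\Delta\le2R$, we may assume that $\tau\le\kappa^2/2$.

We use the shift structure behind the matrix pencil method of Hua & Sarkar (1990). Let $A=\Psi_{L-1}W^{1/2}$. Both $AA^*$ and $A\Lambda_lA^*$ are submatrices of $T$. By Weyl's inequality, the $K$-th eigenvalue of $A'A'^*$ is at least $\kappa^2/2$. Thus $A'$ has $K$ columns and $\sigma_{\min}(A')\ge\kappa/\sqrt2$.

Choose $v$ with $A^*v=e_i$ and $\|v\|\le1/\kappa$, and set $u=A'^*v$. Then $\|u\|^2\ge1-\tau/\kappa^2\ge1/2$. Since $A(\Lambda_l-z_l(\mu_i)I)A^*v=0$, we have

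$$\|A'(\Lambda_l'-z_l(\mu_i)I)u\|\le2\tau/\kappa.$$

Square and sum over $l$. Every atom of $\nu'$ is at distance at least $\Delta/2$ from $\mu_i$, so (5) gives $c\kappa^2\Delta^2\le4D\tau^2/\kappa^2$. This proves (6).

By (6) and Lemma 2, $d_{\rm loc}\ge c\Delta\,d_{\rm ord}^2$. Lemma 1(c) completes the proof. ∎

### B.2 Proof of Theorem 2

Work on the event (1), and write $\tau=\tau_n$. By Lemma 2, the hypothesis gives $\tau\le c_*\eta\kappa^2$, where $c_*$ can be made arbitrarily small by enlarging the constant in the theorem. In particular, we may assume that $\tau\le\kappa^2/4$. The matrix $T$ has rank $K$ and its $K$-th singular value is at least $\kappa^2$. Hence $\hat K=K$.

Put $\hat N=I-\hat P$, and let $P$ project onto the range of $\Psi_L$. We have $\|\hat NT\|\le\|\hat N\hat T\|+\tau\le2\tau$. Since $W\Psi_L^*$ has a right inverse of norm at most $1/\kappa$,

$$\|\hat N\Psi_L\|\le2\tau/\kappa,\qquad \|\hat P-P\|=\|\hat NP\|\le2\tau/\kappa^2\le1/2. \tag{7}$$

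The equality holds because $P$ and $\hat P$ have the same rank.

Let $y\in B_R$ be at distance at least $\eta$ from every mean. Write $\psi_L(y)=\Psi_Lu+g$ with $Pg=0$. For each $l$,

$$\big(g_{k+e_l}-z_l(y)g_k\big)_{k\in\{0,\dots,L-1\}^D}=-\Psi_{L-1}(\Lambda_l-z_l(y)I)u.$$

The left side has norm at most $2\|g\|$. Summing squares and using (5) gives $\kappa\eta\|u\|\le C\|g\|$. The entry $k=0$ of the decomposition gives $1\le\sqrt K\|u\|+\|g\|$. As $\kappa\eta\le C$, these two inequalities imply

$$\|g\|\ge c\kappa\eta(1+\|u\|).$$

For small $c_*$, it follows from (7) that

$$\|\hat N\psi_L(y)\|\ge\tfrac12\|g\|-\frac{2\tau}{\kappa}\|u\|>\frac{2\tau}{\kappa}\ge\max_i\|\hat N\psi_L(\mu_i)\|.$$

The norm of $\psi_L$ is constant, so $\mathcal J(y)<\min_i\mathcal J(\mu_i)$.

Suppose that the points selected so far are at distance less than $\eta$ from distinct means. Each remaining mean is feasible in Step 4, because $\Delta-\eta\ge2\eta$. The next selected point is therefore at distance less than $\eta$ from some mean. The exclusion radius prevents this from being a mean already found. Induction completes the proof. ∎

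### B.3 Proof of Theorem 3

Here constants depend only on $L$ and $R$. We apply Lemma 1 only inside $L$-dimensional subspaces. Adding independent standard Gaussian coordinates does not change Hellinger distances.

Moving the lightest atom of $\nu$ onto another atom changes its moments by $O(w_{\min})$. Merging a closest pair at its barycenter changes them by $O(\Delta^2)$. By Lemma 1(c) and (4),

$$n_{\rm ord}\ge c\max(w_{\min}^{-2},\Delta^{-4})\ge\frac{c}{w_{\min}\Delta^2}. \tag{8}$$

The second moment matrix of a sample is $I+M$, where $M=\sum_iw_i\mu_i\mu_i^{\mathsf T}$ has rank at most $L$. We use the sub-Gaussian covariance bound of Vershynin (2018, Sections 4.6–4.7). For $n\ge D+\log(4/\delta)$, the empirical second moment matrix of the first half has operator norm error at most

$$\epsilon=C\sqrt{(D+\log(4/\delta))/n}$$

with probability at least $1-\delta/2$. The hypothesis gives $\epsilon\le c_*\eta^2/(\Delta^2n_{\rm ord})$, with $c_*$ as small as we wish.

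Let $\Pi$ be the PCA projector. By Weyl's inequality, $v^{\mathsf T}Mv\le2\epsilon$ for unit vectors $v\in\ker\Pi$. Taking a trace and using the rank bound gives

$$\sum_iw_i\|\mu_i-\Pi\mu_i\|^2\le2L\epsilon.$$

By (8), each mean moves by at most $\eta/2$. The projected measure $\tilde\nu$ thus has $K$ atoms and separation at least $2\eta$. Convexity of $d_H^2$ also gives $d_H^2(\mathbb P_\nu,\mathbb P_{\tilde\nu})\le L\epsilon$.

Let $\tilde n$ be $n_{\rm ord}(\tilde\nu)$, computed in the subspace. Lemma 1(c) provides $\nu'\in\mathcal M_{K-1}$ with $d_H(\mathbb P_{\tilde\nu},\mathbb P_{\nu'})\le C\tilde n^{-1/2}$. By (4) and the triangle inequality,

$$\tfrac13n_{\rm ord}^{-1/2}\le\sqrt{L\epsilon}+C\tilde n^{-1/2}.$$

For small $c_*$, this gives $\tilde n\le Cn_{\rm ord}$. Now apply Theorem 2 in the subspace, conditionally on the first half of the data. ∎

## C Exponents and Exact Moment Matching

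From here on, constants may depend on the shape, and measures may have atoms anywhere in $\mathbb R^D$.

**Lemma 3.** *Let $\nu$ be a shape with $K$ atoms. All measures below are probability measures.*

*(a) If $\rho\equiv_t\nu$ has fewer than $K$ atoms, then $\alpha\ge2t+2$. If $\rho\equiv_t\nu$ has at most $K$ atoms and misses a mean, then $\beta\ge2t+2$.*

*(b) If $\alpha>2t$, there are $s_j\to0$ and measures $\rho_j$ on $B_{R/s_j}$, with fewer than $K$ atoms, such that*

$$\int x^\gamma\,d(\rho_j-\nu)=o\big(s_j^{t-|\gamma|}\big)\qquad(|\gamma|\le t).$$

*If $\beta>2t$, the same holds with measures that have at most $K$ atoms and miss a fixed mean. Their weak limits also miss that mean.*

*(c) Let $q\ge1$. Suppose that $\rho_j$ has at most $k$ atoms and that its moments up to degree $2q$ converge to those of $\nu$. Then a subsequence converges weakly to a measure $\rho\equiv_{2q-1}\nu$ with at most $k$ atoms. Every nonnegative polynomial of degree at most $2q$ that vanishes on $\operatorname{supp}\nu$ also vanishes on $\operatorname{supp}\rho$.*

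*Proof of Proposition 1 and Lemma 3.* For small $s$, the functions $d_{\rm ord}(\nu_s)$ and $d_{\rm loc}(\nu_s)$ are positive. They are semialgebraic by the Tarski–Seidenberg theorem. Each is therefore asymptotic to a constant times a rational power of $s$, and Lemma 1(c) gives the exponents.

Part (a) follows from $\|\nu_s-\rho_s\|_{\rm m}=O(s^{t+1})$. Applied to the point mass at the barycenter, it gives $\alpha\ge4$.

For (b), take a measure attaining the relevant infimum for $\nu_s$. By Lemma 1(a), its moment errors up to degree $t$ are $o(s^t)$. Rescale it by $1/s$ and pass to a subsequence. Giving zero mass to a fixed open ball is preserved under weak limits.

For (c), the bounded moments of degree $2q$ give tightness and uniform integrability of all lower-degree monomials. For a nonnegative polynomial $F$ as stated, $\int F\,d\rho\le\liminf\int F\,d\rho_j=0$.

Finally, let $D=1$. Gaussian quadrature with $K-1$ nodes matches $\nu$ up to degree $2K-3$. Its moments up to degree $2K-2$ cannot be approached with fewer than $K$ atoms, because its $K\times K$ Hankel determinant is positive. Thus $\alpha=4K-4$.

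Increasing the last diagonal entry of the Jacobi matrix of $\nu$ preserves the moments up to degree $2K-2$ and sends one atom to infinity. The resulting measure eventually misses a mean. On the other hand, the moments up to degree $2K-1$ determine the monic polynomial vanishing at the atoms, continuously, through a nonsingular Hankel system. Thus $\beta=4K-2$. ∎

## D Proof of Theorem 4

We prove a more general statement.

**Proposition 2.** *Let $D\ge2$ and let $m_1,\dots,m_D\ge2$ be integers with $m_1$ even. Put $b=\sum_l(m_l-1)$. If an integer $a$ satisfies $a\ge2\max_lm_l$ and $a\le b\le2a+1$, then some shape in $\mathbb R^D$ has $(\alpha,\beta)=(2a,2b)$.*

The first assertion of Theorem 4 follows by taking $D=b$ and all $m_l=2$. For the second, put $k=\lfloor a/2\rfloor\ge9$. With $D=5$ and $m_l\le k$, every $b$ from $5$ to $5k-6$ is available, and $2a+1\le4k+3\le5k-6$. For the third, take $D=4$, all $m_l$ equal to an even number $m$, and $a=2m$.

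The proof combines three known ideas. Confining a measure to a grid by a sum of squares is used by di Dio & Kummer (2021). Identity (9) is Cayley–Bacharach duality, see Eisenbud et al. (1996). The monodromy argument follows Harris (1979).

*Proof.* **Step 1: perturbed grids.** Let $\Gamma=\prod_l\{0,\dots,m_l-1\}$ and $N=|\Gamma|$. Consider the systems

$$f_l=x_l^{m_l}+(\text{terms of total degree less than }m_l)=0,\qquad l=1,\dots,D,$$

parametrized by their complex coefficients $u$. The leading monomials are pairwise coprime, so the $f_l$ form a Gröbner basis for any graded order. Hence there are $N$ solutions, counted with multiplicity.

Let $\mathcal U$ be the Zariski-open set of parameters with $N$ distinct solutions. It contains the parameter $u_0$ given by $f_l=\prod_{j=0}^{m_l-1}(x_l-j)$, whose solution set is $\Gamma$.

For $u\in\mathcal U$, let $Z$ be the solution set. Let $V_t$ be the space of restrictions to $Z$ of polynomials of degree at most $t$. It has the basis $\{x^\gamma:\gamma\in\Gamma,\ |\gamma|\le t\}$. Its dimension $H(t)$ is strictly increasing for $-1\le t\le b$, and

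$$H(b)=N,\qquad H(t)+H(b-1-t)=N.$$

The annihilator of $V_{b-1}$ is thus spanned by a single measure $\omega$ on $Z$. At $u_0$, we can take $\omega(\gamma)=(-1)^{|\gamma|}\prod_l\binom{m_l-1}{\gamma_l}$. For real $u$ near $u_0$, the set $Z$ is real and close to $\Gamma$, and $\omega$ can be taken real with the same signs. Since $m_1$ is even, its positive and negative sets $Z_+$ and $Z_-$ each have $N/2$ points. The inclusion $V_aV_{b-1-a}\subset V_{b-1}$ and a dimension count give

$$V_a^\perp=V_{b-1-a}\cdot\omega. \tag{9}$$

**Step 2: the monodromy over $\mathcal U$ is the full symmetric group.** Consider the triples $(u,x,x')$ in which $x\ne x'$ are solutions. Affine functions take arbitrary values at two distinct points, and $m_l\ge2$. These triples therefore form an affine bundle over the pairs of distinct points, which is irreducible. Its Zariski-open part over $\mathcal U$ is connected, so the monodromy group is doubly transitive.

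Now keep $f_1,\dots,f_{D-1}$ as at $u_0$, and take

$$f_D=x_D^{m_D}-m_Dx_D+\ell(x_1,\dots,x_{D-1})-\zeta,$$

where $\ell$ is a generic linear form. The polynomial $y^{m_D}-m_Dy$ has nondegenerate critical points with distinct critical values. The sums of one critical value and one value of $\ell$ on the grid are then all distinct. A small loop of $\zeta$ around one such sum exchanges exactly two solutions. A doubly transitive group containing a transposition is the full symmetric group.

**Step 3: general position.** Assume for now that $a<b$. Put $V=V_{b-1-a}$ and $r=\dim V$. Since $0\le b-1-a\le a$, we have $1\le r\le N/2$. We claim that a generic real $u$ near $u_0$ has two properties:

- (G1) Restriction of $V$ to any $r$ points of $Z$ is an isomorphism.
- (G2) If $S\subset Z$ has $r+1$ points and $\emptyset\ne S'\subsetneq S$, then $\mathbf 1_{S'}\notin V|_S$.

Each requirement follows from the nonvanishing of a determinant that is a polynomial in the solutions. The solutions are holomorphic in $u$ near $u_0$. By Step 2 and analytic continuation, if one of these determinants vanishes identically, it does so after every permutation of the solutions.

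For (G1), this would make every $r\times r$ minor vanish, contrary to $\dim V=r$. For (G2), choose $u$ satisfying (G1). Identical vanishing would place in $V|_S$ the indicator of every subset of $S$ of size $|S'|$. These indicators span a space of dimension $r+1$, which is impossible. A nonzero holomorphic function does not vanish on an open set of real parameters, so the claim follows.

**Step 4: the shape and the lower bounds.** Choose subsets $E_\pm\subset Z_\pm$ of size $r$. Choose $\phi:Z\to\mathbb R$ with

$$\phi=1\text{ on }E_+,\qquad \phi=0\text{ on }E_-,\qquad \phi>1\text{ on }Z_+\setminus E_+,\qquad \phi<0\text{ on }Z_-\setminus E_-.$$

For generic values outside $E_+\cup E_-$, no element of $V$ agrees with $\phi$ on a set $S$ of $r+1$ points. Indeed, by (G1), $V|_S$ is a hyperplane whose equation has no zero coefficient. This settles every $S$ that contains a point outside $E_+\cup E_-$. Any other $S$ meets both $E_+$ and $E_-$, and (G2) applies.

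Set $\nu=\phi\omega$ and $\nu'=(\phi-1)\omega$, scaling $\omega$ so that their common mass is one. Both are nonnegative and have $K=N-r=H(a)$ atoms. By (9), any measure $\rho\equiv_a\nu$ on $Z$ equals $(\phi-v)\omega$ for some $v\in V$. It vanishes at no more than $r$ points, so

$$\text{every measure }\rho\equiv_a\nu\text{ on }Z\text{ has at least }K\text{ atoms}. \tag{10}$$

Since $K>H(a-1)$, Carathéodory's theorem gives a probability measure with fewer than $K$ atoms that matches $\nu$ up to degree $a-1$. Lemma 3(a) yields $\alpha\ge2a$.

We also have $\nu'\equiv_{b-1}\nu$. As $u\to u_0$, each point of $E_+$ is at distance at least $1-o(1)$ from $\operatorname{supp}\nu'$. The separation of $\nu$ is at most $\sqrt2+o(1)$, because its support contains $Z_+$. Thus $\nu'$ misses a mean when $u$ is close enough to $u_0$, and $\beta\ge2b$.

If $a=b$, take instead $u=u_0$ and let $\nu$ be uniform on $\Gamma$. Then $K=N=H(a)$, so (10) holds. The same Carathéodory argument gives $\beta\ge\alpha\ge2a=2b$.

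**Step 5: the upper bounds.** Suppose that $\alpha>2a$ or $\beta>2b$, and put $t=a$ or $t=b$ accordingly. Let $q=\lfloor t/2\rfloor\ge\max_lm_l$ and

$$F=\sum_lf_l^2\,(1+\|x\|^2)^{q-m_l}.$$

This nonnegative polynomial has degree $2q$ and real zero set $Z$. It satisfies $F\ge c\|x\|^{2q}$ outside a fixed ball.

Take $\rho_j$ from Lemma 3(b). Then $\int F\,d\rho_j=o(s_j^{t-2q})$. Since $\rho_j$ is supported in $B_{R/s_j}$,

$$\int F\,(1+\|x\|)^{t-2q}\,d\rho_j\longrightarrow0.$$

The integral of $\|x\|^t$ outside the fixed ball therefore tends to zero. A weak limit $\rho$ is supported on $Z$ and satisfies $\rho\equiv_t\nu$.

In the first case, $\rho$ has fewer than $K$ atoms, contrary to (10). In the second, $H(b)=N$ forces $\rho=\nu$, although $\rho$ misses a mean. ∎

## E Reviews on Hilbert Functions and Quadrature

For a finite set $Z\subset\mathbb C^D\subset\mathbb P^D$, let $H_Z(j)$ be the dimension of the space of restrictions to $Z$ of polynomials of degree at most $j$. Put $g(j)=H_Z(j)-H_Z(j-1)$. Then $\sum_jg(j)=|Z|$, and $g$ is positive from $j=0$ until $H_Z$ reaches $|Z|$.

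We use the following result. It combines Macaulay's bound, Gotzmann's persistence theorem, and Lemma 1.4 and Proposition 1.6 of Bigatti et al. (1994). See Migliore (2005), Theorems 2.6 and 2.11, Proposition 2.14 and Remark 4.4.

**Theorem 8.** *If $g(j)=e$ with $1\le e\le j$, then $g(j+1)\le e$. If equality holds, the ideal generated by the forms of degree at most $j$ vanishing on $Z$ is saturated and $j$-regular. It defines a scheme $Y\subset\mathbb P^D$ of dimension one and degree $e$.*

Regularity gives $H^1(\mathcal I_Y(j))=0$, so every section of $\mathcal O_Y(j)$ comes from a form of degree $j$. In particular:

$$\text{each isolated point of }Y\text{ admits a form of degree }j\text{ that is nonzero there and vanishes on the rest of }Y. \tag{11}$$

Riener & Schweighofer (2018) prove that every positive measure on $\mathbb R^2$ with finite moments up to degree $2q-1$ has a positive quadrature rule of that degree with at most $\frac32q(q-1)+1$ nodes. They also prove the next lemma for plane curves. We adapt their optimization approach to curves in any dimension, allowing singularities.

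**Lemma 4.** *Let $\mathcal C\subset\mathbb P^D$ be a reduced curve of pure dimension one and degree at most $e$, invariant under complex conjugation. Every finitely supported positive measure on $S=\mathcal C\cap\mathbb R^D$ agrees up to degree $2q-1$ with a positive measure having at most $eq$ atoms.*

*Proof.* Discard any components contained in the hyperplane at infinity. Choose a positive definite real quadratic form $Q$ that is nonzero at the finitely many points of $\mathcal C$ at infinity. Let $v(x)$ be the vector of monomials of degree less than $2q$, and let $\mathcal K$ be the convex cone generated by $v(S)$. For $m\in\mathcal K$, define

$$\Phi(m)=\min\Big\{\int Q^q\,d\rho:\ \rho\ge0\text{ finitely supported on }S,\ \int v\,d\rho=m\Big\}.$$

The minimum is attained. By Carathéodory's theorem, a minimizing sequence can be chosen with boundedly many atoms. The bound on $\int Q^q\,d\rho$ then gives a weak limit with the same lower moments.

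The function $\Phi$ is finite, convex and positively homogeneous. If $m$ lies in the relative interior of $\mathcal K$, there is a linear functional $\lambda\le\Phi$ on $\mathcal K$ with $\lambda(m)=\Phi(m)$. The polynomial $F=Q^q-\lambda(v(\cdot))$ is nonnegative on $S$ and vanishes at the atoms of a minimizer.

The projective hypersurface $F=0$ avoids the points of $\mathcal C$ at infinity, so it contains no component of $\mathcal C$. By Bézout's theorem, the total intersection multiplicity is at most $2qe$. Each atom contributes at least two. This is automatic at a singular point of $\mathcal C$. At a nonsingular real point, $S$ is locally a smooth arc along which $F$ has a minimum. Hence there are at most $eq$ atoms.

For arbitrary $m$, apply this to $m+\epsilon m_0$, where $m_0$ is in the relative interior. The values $\Phi(m+\epsilon m_0)$ stay bounded as $\epsilon\to0$, so a weak limit of minimizers has the required properties. ∎

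## F Proofs of Theorems 5–7 and Corollary 1

### F.1 Proof of Theorem 5

Hilbert functions and the Cayley–Bacharach property are established tools for proving uniqueness of tensor decompositions, see Angelini & Chiantini (2020). Picoco (2022) and Banerjee (2024) study when small Cayley–Bacharach sets lie on curves of low degree. We derive the bound that we need from Theorem 8.

Put $e_0=t+3-2q$. We may assume that $e_0\ge1$, and we must show that $qe_0\le K$. Let $X$ and $X'$ be the supports of $\nu$ and $\nu'$. Let $Z=\operatorname{supp}(\nu-\nu')$ and $N=|Z|\le2K$. Since $|X'\setminus X|\le|X\setminus X'|$,

$$|Z\cap X|\ge N/2. \tag{12}$$

No polynomial of degree at most $t$ is nonzero at exactly one point of $Z$, because its integral against $\nu-\nu'$ vanishes. In particular, $H_Z(t)<N$, and $g(j)\ge1$ for $0\le j\le t+1$.

For integers $1\le e\le(t+3)/2$, we have

$$\sum_{j=0}^{t+1}\min(j+1,\,e,\,t+2-j)=e(t+3-e). \tag{13}$$

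Call $j\in\{0,\dots,t+1\}$ *deficient* if $g(j)<\min(j+1,t+2-j)$. If there is no deficient index, (13) with $e=\min(e_0,2q)$ gives $N\ge2qe_0$, as required.

Otherwise, choose a deficient $j$ for which $e=g(j)$ is smallest. Then $1\le e\le\min(j,t+1-j)$, so $j\le t$ and $2e\le t+1$. By minimality and (13),

$$N\ge e(t+3-e). \tag{14}$$

Theorem 8 gives $g(j+1)\le e$. Strict inequality would make $j+1$ deficient with a smaller value, so equality holds.

Let $Y\supset Z$ be the scheme in Theorem 8. By (11) and $j\le t$, no point of $Z$ is isolated in $Y$. Thus $Z$ lies on the reduced union of the one-dimensional components of $Y$. This curve has degree at most $e$. It is invariant under conjugation because $Z$ is real.

By Lemma 4, we can replace $\nu|_Z$ by at most $eq$ atoms without changing the moments up to degree $2q-1$. The hypothesis on $\nu$, together with (12) and (14), implies

$$eq\ge|Z\cap X|\ge\frac{e(t+3-e)}2.$$

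Hence $e\ge e_0$. The function $x(t+3-x)$ is increasing on $[e_0,e]$, so (14) gives

$$2K\ge N\ge e_0(t+3-e_0)=2qe_0.\qquad\blacksquare$$

### F.2 Proof of Theorem 6

Let $q=\lfloor\alpha/4\rfloor+1$, so that $q\ge2$ and $\alpha<4q\le\alpha+4$. By Lemma 3(a), $\nu$ satisfies the hypothesis of Theorem 5.

We may assume that $\beta>4$. Let $p\ge1$ be the largest integer with $4p<\beta$. Lemma 3(b) and (c) give a measure $\nu'\ne\nu$ with at most $K$ atoms and $\nu'\equiv_{2p-1}\nu$. Theorem 5 yields $2p-1\le2q-3+K/q$. Therefore

$$\beta\le4p+4\le4q+\frac{2K}q\le\alpha+4+\frac{8K}\alpha.$$

If $D=2$, the planar quadrature theorem in Appendix E gives $K\le\frac32q(q-1)+1$. Hence $\beta\le4q+2K/q\le7q-2\le\frac74\alpha+5$. ∎

### F.3 Proof of Theorem 7

Write $K=ep+r$ with $0\le r<p$. Then $2\le e\le p$, and $e<p$ if $r>0$. For a finite set $Y\subset\mathbb R$, the divided-difference weights

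$$\omega_Y(y)=\prod_{y'\in Y\setminus\{y\}}(y-y')^{-1}$$

alternate in sign and annihilate polynomials of degree at most $|Y|-2$. For $0<\epsilon<1/2$, put

$$A=\{1,\dots,e\},\qquad B=\{j,\,j+\epsilon:1\le j\le p\},\qquad \omega=\epsilon\,\omega_A\otimes\omega_B.$$

The measure $\omega$ annihilates polynomials of total degree at most $e+2p-3$. Its positive and negative parts $\omega_\pm$ form a checkerboard, and each has $ep$ atoms.

Let $\xi=\sum_{j=1}^r\delta_{(e+1,j)}$. Normalize $\omega_\pm+\xi$ to probability measures $\nu_\pm^\epsilon$. They have $K$ atoms each and agree up to degree $e+2p-3$.

At both points of the $j$-th pair, $\epsilon|\omega_B|$ tends to $\prod_{j'\ne j}(j-j')^{-2}>0$ as $\epsilon\to0$. Hence $\nu_+^\epsilon$ converges to a measure $\nu^0$ with exactly $K$ atoms, all in the grid $\{1,\dots,p\}^2$.

The moments of $\nu^0$ up to degree $2p$ cannot be approached by probability measures with fewer than $K$ atoms. To see this, apply Lemma 3(c) to the polynomial

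$$\prod_{j=1}^p(x_1-j)^2+\prod_{j=1}^p(x_2-j)^2.$$

A weak limit would be supported on the grid and would match $\nu^0$ up to degree $2p-1$. The Lagrange polynomials of the grid have degree $2p-2$, so the limit would equal $\nu^0$, which has too many atoms.

This property is open in the moment vector, so it holds for $\nu_+^\epsilon$ for some fixed small $\epsilon$. It is also invariant under invertible linear maps. Let $\nu$ and $\nu'$ be the images of $\nu_+^\epsilon$ and $\nu_-^\epsilon$ under $(x_1,x_2)\mapsto(\epsilon x_1,x_2)$. Lemma 3(b) gives $\alpha\le4p$ for $\nu$.

Distinct points in the union of the two supports are now at least $\epsilon$ apart, while $\nu$ has two atoms at distance $\sqrt2\,\epsilon$. Thus $\nu'$ misses a mean, and Lemma 3(a) gives $\beta\ge4p+2e-4$.

Replacing the $p$ atoms in the first column by their Gaussian quadrature with $p-1$ nodes preserves all moments up to degree $2p-3$. Hence $\alpha\ge4p-4$.

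Finally, $K/(p-1)\le e+3$, so

$$\alpha+\frac{8K}{\alpha}+4\le4p+2e+10\le\beta+14.\qquad\blacksquare$$

### F.4 Proof of Corollary 1

The case $D=1$ is Proposition 1. Embedding a shape in a larger Euclidean space cannot decrease either sample complexity, since the additional Gaussian coordinates can be simulated. It does not increase $n_{\rm ord}$, since projection does not increase the number of atoms of an alternative. Lower bounds on $\beta-\alpha$ and $\beta/\alpha$ therefore persist in higher dimensions.

By (2) and (3),

$$\beta-\alpha\le\min(\alpha+2,\ 8K/\alpha+4)\le\sqrt{8K}+4.$$

The lower bound on $G_D(K)$ is trivial for $K\le16$. For $K>16$, Theorem 7 with $p=\lceil\sqrt K\rceil$ gives $\beta-\alpha\ge2\lfloor K/p\rfloor-4\ge2\sqrt K-8$.

For the planar ratio, use Theorem 6 and Theorem 7 with $K=p^2$. For $D\ge4$, use (2) and the four-dimensional shapes of Theorem 4. ∎
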